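# Computing the M Most Probable Modes: A Dichotomy for Arbitrary Graphical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The *M-Modes* problem asks for the $M$ most probable labelings of a graphical model among those that cannot be improved by changing at most $\delta$ variables. Chen et al. (2013) solved it on simple chains in time polynomial in all parameters, including $\delta$ and the number of labels $L$. Assuming the Exponential Time Hypothesis (ETH), we determine all graph classes on which such an algorithm exists.

The answer depends on the treewidth $t$ and on a local parameter, the *arm number* $b$. We give an algorithm for arbitrary graphs on $n$ nodes. Its preprocessing time is $L^{(t+1)^2b+t+1}$ times a fixed polynomial, after which it lists $M$ modes in time $O(nM\log(nM))$. Under ETH, a class is tractable exactly when $t$ and $b$ are bounded on it, and the order $t^2b$ of the exponent cannot be lowered.

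In particular, the problem is polynomial for all $\delta$ on graphs of linear growth, while finding two modes is NP-hard on junction chains with cliques of size two. On simple chains we reduce the running time to $O(nL^3+M(n+\log M))$.

## 1 Introduction

A graphical model is often asked for several good predictions instead of one. Its $M$ most probable labelings can be computed on a junction tree (Nilsson, 1998), but they tend to be nearly identical. Chen et al. (2013) therefore proposed to return the $M$ best *modes*, the labelings that are optimal within Hamming distance $\delta$.

Their main result is an algorithm for simple chains with stated running time $O(nL^2(L+M+\delta)+nM\log(nM))$. They also gave an algorithm for junction chains, without a bound on its number of iterations. They asked about more general graphs, and expected an exponential dependence on some parameter such as the degree.

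In this paper we identify that parameter. Call a connected set of $\delta+1$ nodes an *arm*. An arm is just too large to be relabeled in one move, so it can hold a value against local search. The *arm number* $b$ is the largest number of disjoint arms that meet one ball of radius $\lceil\delta/2\rceil$. A chain has $b\le2$ for every $\delta$.

We present two algorithms. The first, for simple chains, removes the dependence on $\delta$ and the factor $L^2$ paid per mode. The second handles arbitrary graphs and factors of any order, and is polynomial whenever the treewidth and $b$ are bounded. With no restriction on $\delta$, this covers cycles, Markov chains of fixed order, grid strips of fixed height and trees with boundedly many leaves. We then show that under ETH there are no other tractable classes. The lower bound in $b$ holds for each graph individually. For example, on every tree with sufficiently large $b$, the best possible exponent of $L$ is $\Theta(b)$.

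**Related Work.** Chen et al. (2014) extended the chain algorithm to trees by combining the local modes of geodesic balls in a junction tree. Their cost is exponential in the degree and depends on the number of local modes. Our thickened bags generalize their balls. Later work gave exact heuristic search methods, also for loopy graphs (Chen et al., 2016, 2018, 2020). We know of no earlier bound that is polynomial in $\delta$ for the loopy families above, and of no classification of the tractable graphs.

Kobayashi et al. (2025) proved that finding two local optima is NP-hard for several unweighted problems, and noted tractable cases for fixed radius and bounded clique-width. Like theirs, our reductions create one trivial optimum and encode solutions in further ones. Ours must also work on a prescribed graph, which may be a tree. For constraint satisfaction of bounded arity, and hence for MAP inference, treewidth alone decides tractability (Grohe, 2007). The standard tools we use are credited where they appear.

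## 2 M-Modes Problem and the Arm Number

Let $G=(V,E)$ have $n$ nodes, each with at most $L$ labels, where $L\ge2$. An *energy on $G$* is a function

$$f(x)=\sum_{Q\in\mathcal Q}f_Q(x_Q),\tag{1}$$

where $\mathcal Q$ consists of $m$ cliques of $G$ and each $f_Q$ is an explicit table. It is *pairwise* if $|Q|\le2$ for all $Q$. The probability of $x$ is proportional to $e^{-f(x)}$.

Following Chen et al. (2013), we assume that distinct labelings have distinct energies. For integer tables and labels in $\{0,\dots,L-1\}$, this is achieved by passing to

$$L^nf(x)+\sum_{i=1}^nL^{i-1}x_i,\tag{2}$$

which preserves all strict inequalities. Our upper bounds count arithmetic operations, and all numbers involved have polynomial bit length.

Let $1\le\delta\le n$. A labeling $x$ is a *mode* if no labeling within Hamming distance $\delta$ of $x$ has lower energy.

**Problem 1 (M-Modes).** *Given $G,f,\delta$ and $M$, list the $M$ modes of lowest energy in order, or all modes if there are fewer.*

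Write $B(v,\rho)$ for the set of nodes within graph distance $\rho$ of $v$, and $N[S]$ for $S$ together with its neighbors. Throughout, $r=\lceil\delta/2\rceil$, so that $2r\le\delta+1\le2r+1$.

**Definition 1.** *An* arm *is a set of $\delta+1$ nodes that induces a connected subgraph. For $X\subseteq V$, let $\nu(X)$ be the maximum number of pairwise disjoint arms that each meet $X$. The* arm number *is*

$$b=b(G,\delta)=\max_{v\in V}\nu(B(v,r)).$$

Our results combine into the following classification, proved in Section 5.3.

**Theorem 1 (Dichotomy).** *Let $\mathcal K$ be any class of pairs $(G,\delta)$. If treewidth and arm number are bounded on $\mathcal K$, then M-Modes on $\mathcal K$ can be solved in time polynomial in the input size and $M$. Otherwise, assuming ETH, it cannot, even for pairwise energies and $M=2$.*

Both algorithms use a locality property, versions of which appear in Chen et al. (2013, 2014, 2016).

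**Lemma 2.** *If $x$ is not a mode, then some labeling of lower energy differs from $x$ exactly on a connected set of at most $\delta$ nodes.*

*Proof.* Suppose $f(y)<f(x)$, where $y$ differs from $x$ on a set $D$ with $|D|\le\delta$. For each component $K$ of $G[D]$, let $y^K$ equal $y$ on $K$ and $x$ elsewhere. A clique meets at most one such component, so $f(y)-f(x)=\sum_K(f(y^K)-f(x))$. Some summand is negative. □

## 3 Algorithm for Simple Chains

Let $G$ be the chain $1,\dots,n$. Append nodes $0$ and $n+1$ with the single label $*$, and write $f(x)=\sum_{i=0}^nF_i(x_i,x_{i+1})$. Call a labeling of an interval *optimal* if it has the lowest cost among those with the same two end labels. It is determined by its end labels, and its restrictions to subintervals are again optimal.

By Lemma 2, $x$ is a mode if and only if it is optimal on $[i,i+\delta+1]$ for all $0\le i\le n-\delta$. This is Theorem 2 of Chen et al. (2013), who use the optimal labelings of these windows as the states of a new chain. We use them as arcs, and we share the work between windows.

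**Theorem 3.** *On a simple chain, M-Modes can be solved in time $O(nL^3+M(n+\log M))$.*

*Proof.* We build a layered acyclic graph. For $0\le i\le n-\delta+1$, the vertex $(i,p,p')$ stands for the optimal labeling of $[i,i+\delta]$ with end labels $p,p'$. Each optimal labeling $z$ of $[i,i+\delta+1]$ gives an arc

$$(i,z_i,z_{i+\delta})\longrightarrow(i+1,z_{i+1},z_{i+\delta+1})$$

of weight $F_{i+\delta}(z_{i+\delta},z_{i+\delta+1})$. A source is joined to each vertex of the first layer, at the cost of that vertex's labeling. The last layer is joined to a sink at cost zero. There are $O(nL^2)$ vertices and arcs.

The labelings of two consecutive arcs agree on their overlap, since both restrict to the labeling of their common vertex. So source–sink paths correspond bijectively to modes, and the weight of a path is the energy of its mode.

To find the arcs, let $U_i=F_i\otimes\dots\otimes F_{i+\delta-1}$, where $\otimes$ is the min-plus matrix product. Cut $F_0,\dots,F_n$ into blocks of length $\delta$ and compute all prefix and suffix products within each block, as in van Herk (1992). Each $U_i$ is a whole block, or a suffix times a prefix. Thus all $U_i$ are obtained from $O(n)$ products, in time $O(nL^3)$. For the arc with $z_i=p$ and $z_{i+\delta+1}=p'$,

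$$z_{i+1}=\arg\min_a\,[F_i(p,a)+U_{i+1}(a,p')],\qquad z_{i+\delta}=\arg\min_a\,[U_i(p,a)+F_{i+\delta}(a,p')].$$

This takes $O(L)$ time per arc.

In an acyclic graph, the algorithm of Eppstein (1998) finds the $M$ shortest paths, in order, in time linear in the size of the graph plus $O(M\log M)$. It lists each path in time proportional to its length. A path displays $x_\delta,\dots,x_n$, and the earlier labels are read from one precomputed traceback table for $[0,\delta]$. □

## 4 Algorithm for Junction Trees

Suppose we are given a junction tree (tree decomposition) of $G$ of width $t$. We may assume that it is a rooted tree $T$ with at most $n$ bags $W_s$, each of size at most $t+1$.

**Theorem 4.** *M-Modes can be solved in time*

$$L^{(t+1)^2b+t+1}\,(n+m)^{O(1)}+O(nM\log(nM)),\tag{3}$$

*where the hidden constants are absolute. The total number of modes can be computed within the first term. The algorithm does not need to know $b$.*

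We first enlarge the bags until every connected improving move is visible inside one of them. The enlarged bags may be very large. The main step is to show that a mode is determined on each of them by only $(t+1)^2b$ labels.

**Thickened bags.** Let $X_s=\bigcup_{v\in W_s}B(v,r)$. Every arm that meets $X_s$ meets one of these balls, so

$$\nu(X_s)\le(t+1)b.\tag{4}$$

A node $v$ is *interior* to a set $X$ if $N[v]\subseteq X$. A labeling of $X$ is a *partial mode* if no change of at most $\delta$ interior nodes lowers the sum of the factors contained in $X$.

**Lemma 5.** *For each node $u$, the set $T_u=\{s:u\in X_s\}$ is a nonempty subtree of $T$. A labeling $x$ is a mode if and only if $x_{X_s}$ is a partial mode for every $s$.*

*Proof.* The set $T_u$ indexes the bags that meet the connected set $B(u,r)$, so it is a nonempty subtree.

A change of interior nodes of $X_s$ affects only factors contained in $X_s$. Hence every restriction of a mode is a partial mode.

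Conversely, suppose $x$ is not a mode, and let $S$ be the connected set from Lemma 2. Any two nodes $u,u'\in N[S]$ are at distance at most $\delta+1\le2r+1$. So $B(u,r)$ and $B(u',r)$ intersect or are joined by an edge, and some bag meets both. The subtrees $T_u$ with $u\in N[S]$ therefore intersect pairwise. By the Helly property of subtrees they share an index $s$. Then all nodes of $S$ are interior to $X_s$, and $x_{X_s}$ is not a partial mode. □

**Pinning a mode.** Say that $Y\subseteq V$ *pins* $X$ if $Y$ meets every arm that meets $X$. The next lemma extends the uniqueness lemma of Chen et al. (2013). Bravyi et al. (2010) use the same principle to bound the size of geometrically local codes.

**Lemma 6.** *Let $Y$ pin $X$, let $x$ be a mode, and let $\hat x$ have the lowest energy among the labelings that agree with $x$ on $Y$. Then $x_X=\hat x_X$.*

*Proof.* Let $K$ be a component of $G-Y$ that meets $X$. Then $|K|\le\delta$, since otherwise we could grow an arm inside $K$ from a node of $X$. All neighbors of $K$ outside $K$ lie in $Y$. So the sum of the factors meeting $K$ is the same function of the labels on $K$, whether the other labels come from $x$ or from $\hat x$. Both $x_K$ and $\hat x_K$ minimize this function, the former because $x$ is a mode and $|K|\le\delta$. Energies are distinct, so $x_K=\hat x_K$. □

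Small pinning sets come from the standard packing and covering argument for bounded treewidth (see Robertson and Seymour, 1986).

**Lemma 7.** *For any $X\subseteq V$, a set of at most $(t+1)\nu(X)$ nodes that pins $X$ can be found in time $n^{O(1)}$.*

*Proof.* Call an arm *relevant* if it meets $X$. A set $U$ contains a relevant arm exactly when some component of $G[U]$ meets $X$ and has more than $\delta$ nodes. This is easy to test.

Let $V_s$ be the union of the bags at and below $s$. Start with $U=V$ and $Y=\emptyset$. While $U$ contains a relevant arm, choose a deepest $s$ such that $U\cap V_s$ contains one, add $W_s$ to $Y$, and remove $V_s$ from $U$. The arms witnessing different rounds are disjoint, so there are at most $\nu(X)$ rounds.

Let $A$ be a relevant arm. At the end $A\not\subseteq U$, so there is a first round whose set $V_s$ meets $A$. At the start of that round $A\subseteq U$. If $A$ avoided $W_s$, then, being connected, it would lie in $V_{s'}$ for a single child $s'$ of $s$. This contradicts the choice of $s$. Hence $A$ meets $Y$. □

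*Proof of Theorem 4.* **Constructing the states.** By Lemma 7 and (4), we find for each $s$ a set $Y_s$ that pins $X_s$, with $|Y_s|\le(t+1)^2b$. For each labeling of $Y_s$, compute its best extension to $V$ by dynamic programming on the original junction tree. Restrict the extension to $X_s$, and keep the result if it is a partial mode. Let $R_s$ be the set of results, which we call *states*. Then $|R_s|\le L^{(t+1)^2b}$.

A *configuration* chooses a state $z_s\in R_s$ for every $s$, so that states at adjacent indices agree on their common nodes. By Lemma 5, a configuration glues to a single labeling, and this labeling is a mode. Conversely, by Lemmas 5 and 6, every mode $x$ has $x_{X_s}\in R_s$ for all $s$. So configurations correspond bijectively to modes.

**Checking a partial mode.** To test a labeling $z$ of $X_s$, run dynamic programming on the bags $W_{s'}\cap X_s$, using the factors contained in $X_s$ and fixing the non-interior nodes to $z$. Each message also carries the number of nodes that differ from $z$, which may not exceed $\delta$. A node is counted at its topmost bag, and children are merged one at a time by min-plus convolution in this counter. This gives the lowest cost within distance $\delta$ of $z$ in time $L^{t+1}(n+m)^{O(1)}$.

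**Ranking the modes.** We use the partitioning scheme of Lawler (1972) in its form for trees (see Tziavelis et al., 2020). Assign each factor to one bag containing it, and let $c_s(z)$ be the sum of the factors assigned to $s$. Divide $R_s$ into *groups* by the labels on the nodes shared with the parent's thickened bag. The root has one group.

Work upwards from the leaves. Link each state to the matching group of each child, and delete the state if such a group is empty. For a surviving state $z$, let $\mu_s(z)$ be $c_s(z)$ plus the sum, over the children, of the least $\mu$-value in the matching group. Sort each group by $\mu$. The same pass with sums and products counts the configurations.

Let $\mu^*$ be the least value at the root. Let $\Delta_s(z)\ge0$ be the excess of $\mu_s(z)$ over the least value in its group. By telescoping, the energy of a configuration is

$$\sum_sc_s(z_s)=\mu^*+\sum_s\Delta_s(z_s).\tag{5}$$

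Order the indices with parents before children. Describe a configuration by the vector of the ranks $0,1,\dots$ of its states within their groups. The *predecessor* of a nonzero vector is obtained by lowering its last nonzero entry by one. The predecessor describes a configuration, because all later ranks are zero and all linked groups are nonempty. By (5), its energy is no larger.

The configurations thus form a tree rooted at the zero vector, along which energies do not decrease. Each vector has at most $n$ successors, obtained by raising one entry at or after its last nonzero entry. Best-first search with a heap lists the modes in order. Store each successor as a pointer to its predecessor together with one position. Then every output costs $O(n)$ heap operations and $O(n)$ further work.

**Complexity.** There are at most $nL^{(t+1)^2b}$ candidate states. Producing, checking, sorting and linking them costs $L^{t+1}(n+m)^{O(1)}$ per candidate. The heap holds $O(nM)$ entries. This gives (3). □

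**Corollary 8.** *Fix $g$. On graphs with $|B(v,\rho)|\le g\rho$ for all nodes $v$ and integers $\rho\ge1$, M-Modes can be solved in polynomial time, with $\delta$ and $L$ part of the input. This includes junction chains in which both the clique size and the number of cliques containing any one variable are bounded.*

*Proof.* Such graphs have treewidth at most $49g^2+30g$ (Campbell et al., 2022, Theorem 1). For bounded treewidth, an optimal junction tree can be found in linear time (Bodlaender, 1996). An arm meeting $B(v,r)$ lies in $B(v,2\delta)$, so $b(\delta+1)\le2g\delta$ and $b\le2g$. Now apply Theorem 4.

Suppose a junction chain has cliques of size at most $w$, and each variable is in at most $d$ of them. Then $B(v,\rho)$ is covered by $d+2(\rho-1)(d-1)\le2d\rho$ consecutive cliques, so we may take $g=2dw$. □

## 5 Lower Bounds

An instance of *$k$-CSP* has $k$ variables over a domain of size $q$ and a list of forbidden pairs $(i,p,j,p')$ with $i\ne j$. Such a pair forbids variable $i$ from taking value $p$ while variable $j$ takes value $p'$. We use the following standard consequence of ETH.

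**Fact 9.** *Under ETH there is $\eta\in(0,1]$ such that, for every fixed $k\ge3/\eta$, $k$-CSP cannot be solved in time $O(q^{\eta k})$.*

Indeed, under ETH there is an $\eta$ such that 3-colorability of $N$-vertex graphs cannot be decided in time $O(3^{\eta N})$ (Impagliazzo et al., 2001). Splitting the vertices into $k$ groups gives a $k$-CSP with $q=3^{\lceil N/k\rceil}$, in time $q^2N^{O(1)}$.

On a tree, the factors alone cannot express a hard problem. However, the requirement of being a mode can compare nodes as far apart as $\delta+1$. We make this precise as follows.

Let $\Sigma$ be an alphabet containing a symbol $0$. A *local code* is a set $C\subseteq\Sigma^V$, defined by constraints on single nodes and on edges, whose distinct words differ at more than $\delta$ nodes. A *test* is a tuple $(u,p,u',p')$, where $p,p'\in\Sigma$ and the nodes $u,u'$ are at distance at most $\delta+1$. A word $\alpha$ *fails* this test if $\alpha_u=p$ and $\alpha_{u'}=p'$.

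**Lemma 10 (Encoding).** *Let $G$ be connected with $n>\delta$. Given the constraints of a local code $C$ and a set $\mathcal T$ of tests, one can construct in polynomial time a pairwise energy on $G$ with*

$$L\le4(n+1)\,|\Sigma|\,(|\mathcal T|+1)$$

*whose two best modes reveal whether some word of $C$ passes all tests.*

The proof is in Appendix A. For a fixed graph, the tables have $O(L^2)$ entries, each an explicit integer of $O(\log L)$ bits. The lower bounds below hold for such inputs. Put $\varepsilon=\eta/6$ and $k_0=\lceil13/\eta\rceil$.

### 5.1 Every Graph with Many Arms Is Hard

**Theorem 11.** *Assume ETH, and fix any pair $(G,\delta)$ with $b=b(G,\delta)\ge k_0$. No algorithm finds the two best modes of all pairwise energies on $G$ in time $O(L^{\varepsilon b})$.*

*Proof.* Let $A_1,\dots,A_b$ be disjoint arms meeting a ball $B(v,r)$, and choose $a_i\in A_i\cap B(v,r)$. We may assume that $G$ is connected, by giving a single label to all nodes outside the component of $v$.

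Take a $b$-CSP with domain $\Sigma=\{0,\dots,q-1\}$. Let $C$ consist of the words that are constant on each arm and zero elsewhere. This is a local code, since arms are connected and have $\delta+1$ nodes. For each forbidden pair $(i,p,j,p')$ create the test $(a_i,p,a_j,p')$. Its nodes are at distance at most $2r\le\delta+1$. The words passing all tests correspond to the solutions of the CSP.

Lemma 10 gives an energy with $L=O(q^3)$, built in time $O(q^7)$. The supposed algorithm would then solve $b$-CSP in time $O(q^{\eta b})$, contradicting Fact 9. □

On a tree, Theorem 4 has exponent $4b+2$, which matches this bound up to a constant factor. The same is true for any fixed treewidth.

**Corollary 12.** *Finding the two best modes is NP-hard on junction chains with cliques of size two. It is also NP-hard on junction chains with cliques of size three whose graph has maximum degree three.*

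*Proof.* Three-coloring a $k$-vertex graph is a $k$-CSP with $q=3$. Let $\delta=k$ and take a path $a_1,\dots,a_k$. Attach to every $a_i$ either $\delta$ leaves, for the first claim, or a path of $\delta$ nodes, for the second. These trees have pathwidth one and at most two, respectively. Each $a_i$ forms an arm with its attached nodes, and the $a_i$ are within distance $\delta$ of each other. The reduction above now takes time polynomial in $k$. □

So unless P = NP, neither the junction chain algorithm of Chen et al. (2013) nor any replacement is polynomial in general. In particular, the bound on occurrences in Corollary 8 cannot simply be dropped.

### 5.2 The Exponent Must Be Quadratic in the Treewidth

The algorithm pays one factor $t+1$ in (4) and another in Lemma 7. Both are necessary.

**Theorem 13.** *Assume ETH. For all integers $h\ge12$ and $c\ge1$ with $h^2c\ge k_0$, there is a pair $(G,\delta)$ with the following properties. The graph $G$ is planar of treewidth at most $h$, the arm number is at most $366c$, and the two best modes of pairwise energies on $G$ cannot be found in time $O(L^{\varepsilon h^2c})$.*

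*Proof.* **The graph.** Let $\delta=h^2$. Take an $h\times h$ grid, call its nodes *stations*, and replace every edge by a path of $r$ edges. A *block* is a grid with $2h$ rows and $h$ columns. Attach $2c$ blocks to each station, each by one edge to a corner. The graph is planar. Its treewidth is at most $h$, since the blocks and the subdivided grid have treewidth at most $h$ and are joined by bridges.

A node of a block is within distance $3h-1\le r$ of its station. Assign every node to a nearest station, which is thus within distance $r$. A station receives at most $4c\delta+2r+1\le6c\delta$ nodes. An arm meeting $B(v,r)$ lies in $B(v,3r)$. Its nodes are therefore assigned to stations within distance $5r$ of the station of $v$, and there are at most $61$ of those. Hence $b\le61\cdot6c=366c$.

**The code.** Take a $k$-CSP with $k=h^2c$. Enlarging the domain and forbidding the new values, we may assume that the domain is a prime field $\mathbb F_q$ with $q\ge2h$. Take a Reed–Solomon code of length $2h$ and dimension $h$, with parity-check matrix $H\in\mathbb F_q^{h\times2h}$. Its minimum distance is $h+1$, and its first $h$ coordinates can be chosen freely.

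We make this code local by repeating its coordinates, in the spirit of Baspin (2023). Let $\Sigma=\mathbb F_q^2$. Node $(i,j)$ of a block has a symbol $(z_{ij},w_{ij})$, subject to

$$z_{ij}=z_{i,j+1},\qquad w_{ij}=w_{i-1,j}+H_{ji}z_{ij},\qquad w_{2h,j}=0,$$

with the convention $w_{0j}=0$. Nodes outside the blocks have the zero symbol. So $z$ is constant along each row, and column $j$ verifies the $j$-th parity check. Two distinct words differ on at least $h+1$ full rows of some block, hence at $h(h+1)>\delta$ or more nodes. This is a local code. Each block stores $h$ free values, namely $z_{11},\dots,z_{h1}$.

**The tests.** Divide the $2hc$ free values at each station into a *row register* and a *column register*, of $hc$ values each. Divide the CSP variables into $h$ groups of size $hc$. At station $(i,j)$, the row register represents group $i$ and the column register represents group $j$. We require the following.

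- Horizontally adjacent stations have equal row registers.
- Vertically adjacent stations have equal column registers.
- The two registers at each station $(i,i)$ are equal.
- No forbidden pair occurs between the two registers of a station.

These requirements can be met exactly when the CSP is satisfiable. Each is a conjunction of conditions on two nodes at distance at most $2(3h-1)+r$. For $h\ge12$ this is at most $\delta+1$. So the requirements can be expressed by $O(q^4)$ tests.

Lemma 10 gives an energy with $L=O(q^6)$, built in time $O(q^{13})$. The supposed algorithm would solve $k$-CSP in time $O(q^{\eta k})$, contradicting Fact 9. □

### 5.3 Proof of the Dichotomy

*Proof of Theorem 1.* If both parameters are bounded, compute a junction tree (Bodlaender, 1996) and apply Theorem 4.

Conversely, suppose there is a polynomial algorithm on $\mathcal K$ for pairwise energies and $M=2$. On each fixed member of $\mathcal K$ it runs in time $O(L^a)$, with $a$ independent of the member. By Theorem 11, the arm number is bounded on $\mathcal K$.

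Suppose the treewidth is unbounded. We use the usual reduction to MAP inference (cf. Grohe, 2007). By the excluded grid theorem (Robertson and Seymour, 1986), for every $k$ some graph in $\mathcal K$ has a $k\times k$ grid minor, with branch sets $V_{ij}$. Given a $k$-CSP, label the nodes by pairs $(p,p')$ of values. Charge a unit penalty for each local violation of these conditions:

- labels are constant on each branch set;
- $p$ agrees between horizontally adjacent branch sets, and $p'$ between vertically adjacent ones;
- $p=p'$ on $V_{ii}$, and $(i,p,j,p')$ is not forbidden on $V_{ij}$.

Break ties by (2). The best mode is the global minimum, and it has no violation exactly when the CSP is satisfiable. Since $L=q^2$, this solves $k$-CSP in time $q^{O(a)}$ for every $k$, contradicting Fact 9. □

## 6 Conclusion

The polynomial algorithm for chains extends to every class of bounded treewidth and bounded arm number, and under ETH to no other class. The algorithms are unconditional. Under ETH, the exponent in Theorem 4 has the right order in the worst case. For each fixed treewidth, it has the right order on every graph with sufficiently many arms.

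The classification treats $L$ as part of the input, as the original chain theorem does. For a fixed label set more classes may be tractable, and we leave their description open. We have not evaluated the algorithms experimentally.

## Appendix A: Proof of Lemma 10

It is not enough to make a failed test allow one improving move. The improved labeling would still contain a codeword, so it could lead to a separate mode, and such modes could precede the solutions. We therefore let a failed test start a descent that switches off the code and ends at the global minimum.

**Labels.** Fix a spanning tree of $G$ with root $o$. For a test $\tau=(u,p,u',p')$, let $S_\tau$ be the set of inner nodes of a shortest $u$–$u'$ path, or $\{u\}$ if there are none. Then $S_\tau$ is connected, $1\le|S_\tau|\le\delta$, and $u,u'\in N[S_\tau]$. The label of a node $v$ has four parts:

- a *symbol* $\alpha_v\in\Sigma$;
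- a *probe* $\beta_v$, which is off or is a test $\tau$ with $v\in S_\tau$;
- an *alarm* $\gamma_v$, which is off, or self, or a child of $v$;
- a *phase* $\sigma_v\in\{0,1,2,3\}$.

This gives the stated bound on $L$. A labeling is *admissible* if it obeys the following rules.

1. Each constraint of $C$ holds, unless one of its nodes has phase 3.
2. If $\beta_v=\tau=(u,p,u',p')$, then every neighbor of $v$ in $S_\tau$ has probe $\tau$. Moreover, $\alpha_u=p$ if $u\in N[v]$, and $\alpha_{u'}=p'$ if $u'\in N[v]$.
3. If $\gamma_v$ is self, then the probe of $v$ is on. If $\gamma_v$ is a child, then that child's alarm is on.
4. The phases of a parent and its child form one of the pairs $00,10,11,12,22,32,33$.
5. If $\sigma_o=1$, then the alarm of $o$ is on.

Each rule is a conjunction of conditions on nodes and edges of $G$. By Rule 2, a probe $\tau$ that is on anywhere occupies all of $S_\tau$, and then $\alpha$ fails $\tau$.

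**Energy.** Let $j_v\in\{0,1,2\}$ count how many of $\beta_v,\gamma_v$ are on. Node $v$ has the unary cost

$$e_v=[\alpha_v\ne0]-6\sigma_v+\begin{cases}-j_v&\text{if }\sigma_v=0,\\+j_v&\text{otherwise.}\end{cases}$$

Then $-18\le e_v\le1$, and raising $\sigma_v$ by one strictly lowers $e_v$. Let $f$ be $\sum_ve_v$ plus $20n$ for each violated condition. Admissible labelings have energy at most $n$, and all others have energy at least $2n$. Finally, break ties by (2). All comparisons below are strict, so this does not affect them.

Let $x^*$ give every node the label $(0,\text{off},\text{off},3)$. It is admissible and is the unique global minimum. For $\alpha\in C$, let $x^\alpha$ be the admissible labeling with symbols $\alpha$, all probes and alarms off, and all phases 0.

We claim that *the admissible modes are exactly $x^*$ and the labelings $x^\alpha$ for which $\alpha\in C$ passes all tests.* Admissible labelings precede all others. So the claim implies that some word passes all tests if and only if a second mode exists and is admissible, which proves the lemma.

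**Passing words give modes.** Let $\alpha\in C$ pass all tests, and let $y$ be admissible and within distance $\delta$ of $x^\alpha$. Since $n>\delta$, some node has phase 0 in $y$. By Rule 4, a root phase of 2 or 3 would force all phases to be at least 2. So the root has phase 0 or 1. A node of phase 3 has only ancestors of phase 3, so there is no such node.

By Rule 1, the symbols of $y$ form a word of $C$. This word is within distance $\delta$ of $\alpha$, so it equals $\alpha$. Hence all probes are off. Following an alarm down the tree would lead to a probe that is on, so all alarms are off. By Rules 5 and 4, all phases are 0. Thus $y=x^\alpha$. Every other labeling within distance $\delta$ is inadmissible, so $x^\alpha$ is a mode.

**There are no other admissible modes.** Let $x$ be an admissible mode. Each move below changes at most $\delta$ nodes, preserves admissibility and lowers the energy. So none of them can be available at $x$.

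*The root has phase 1.* If some node has phase 0, take a shallowest one. Its parent has phase 1 and its children have phase 0, so it can be raised to 1. Otherwise take a deepest node of phase 1. Its children have phase 2 and its parent, if any, has phase 1, so it can be raised to 2. This case cannot occur.

*The root has phase 2.* Then all phases are 2, and the root can be raised to 3. This case cannot occur.

*The root has phase 3.* All phases are 2 or 3. A shallowest node of phase 2 could be raised to 3, so all phases are 3. A shallowest alarm that is on could be switched off, so all alarms are off. A probe $\tau$ could then be switched off on all of $S_\tau$, so all probes are off. A nonzero symbol could then be reset to 0. Hence $x=x^*$.

*The root has phase 0.* All phases are 0, and the symbols form a word $\alpha\in C$. If the root's alarm were on, the root could be raised to phase 1. If another alarm were on, the parent of a shallowest such node could point its alarm to that node. So all alarms are off. A node whose probe is on could set its alarm to self, so all probes are off. If $\alpha$ failed a test $\tau$, the probe $\tau$ could be switched on throughout $S_\tau$. Hence $x=x^\alpha$, and $\alpha$ passes all tests. □
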